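# No weakest household-by-household condition for the existence of exchange equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the equilibrium existence theorem of Donato and Villanacci can be extended by weakening its assumptions on each household's preferences and endowment. For any number $C\ge2$ of goods, we construct households, indexed by sets of integers, with complete, transitive, convex and strictly monotone preferences. They violate only the openness like assumption, and only along one segment. We determine exactly which families of them can be added to the theorem. It follows that there are $2^{2^{\aleph_0}}$ pairwise incompatible extensions, and no largest one. For two goods, and among households whose demand has convex values or a closed graph, we show that every extension which cannot be improved defines a free ultrafilter. In that setting, every Borel extension can be improved, and the existence of an unimprovable one cannot be proved in set theory with dependent choice alone.

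**Keywords:** General equilibrium, Discontinuous preferences, Maximal domain, Variational inequality, Ultrafilter.
**JEL Classification:** C62, D11, D51.

## 1 Introduction

This paper shows that the existence theorem for exchange economies of Donato and Villanacci [5] has many improvements, none of which contains all the others.

An existence theorem usually lists assumptions on a single household and asserts that an equilibrium exists when every household satisfies them. Completeness and transitivity were removed from that list long ago [6], and continuity has been weakened repeatedly [3, 7, 9, 16]. In [5], continuity is reduced to lower semicontinuity of the strict preference map together with an *openness like assumption*, which comes from Bergstrom [3]. The authors rank their theorem against others by generality and propose to close the remaining gap. One may ask whether this process leads to a weakest list of assumptions.

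To make the question precise, call a *type* a pair consisting of a strictly positive endowment and a preference over one's own nonnegative bundles. Call a set of types *admissible* if the theorem of [5] stays true when households of those types are allowed alongside the ones it already covers, whose preferences may be interdependent. We construct a type $\omega_A$ for each $A\subseteq\mathbb N$ and prove two results.

The first, Theorem 9, holds for any number $C\geq 2$ of goods. For sets of even numbers, it says that a family of types $\omega_A$ is admissible if and only if every finite intersection of the sets $A$ is infinite. The "if" part is an existence theorem for households whose demand has no upper semicontinuous selection. The "only if" part shows that two correct extensions of [5] need not have a common extension.

The second, Theorem 12, concerns two goods and an arbitrary admissible set of types, each having a demand with convex values or a closed graph. Either that set has two incompatible extensions, or it determines a free ultrafilter. Hence, among these types, any sufficient condition whose restriction to the family $(\omega_A)$ is Borel can be strictly weakened. Conditions that cannot be weakened exist by Zorn's lemma, but dependent choice does not suffice to obtain them.

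The mechanism is simple. The demand of $\omega_A$ oscillates as a relative price rises to $1$, and it returns to its value at $1$ along a set of prices coded by $A$. Several such households are sure to have an equilibrium when they all return at the same prices. An existence theorem which covers as many of them as possible must therefore choose those prices consistently.

Section 2 contains the construction and the first result, and Section 3 the second. Section 4 relates them to earlier work. Auxiliary facts are collected in the Appendix.

## 2 Existence of equilibria without the openness like assumption

### 2.1 Definition of equilibrium and of admissible set of types

There are $C\ge2$ goods, indicated by superscripts. An economy is a finite list of households $h$, each with a consumption set $X_h\subseteq\mathbb R^C$, an endowment $e_h\in X_h$ and a strict preference map $P_h:X\rightrightarrows X_h$, where $X=\times_hX_h$. Put
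$$\beta_h(p)=\{y\in X_h:\langle p,y-e_h\rangle\le0\},\qquad \zeta(x)=\sum_h(x_h-e_h).$$
Given $x\in X$, we say that $x_h$ is *maximal at $p$* if $x_h\in\beta_h(p)$ and $P_h(x)\cap\beta_h(p)=\varnothing$.

**Definition 1** *An equilibrium is a pair $(x,p)\in X\times\mathbb R^C$ such that $\zeta(x)=0$ and every $x_h$ is maximal at $p$.*

All budget constraints bind at an equilibrium. If some household has strictly monotone preferences on $\mathbb R^C_+$, then equilibrium prices are strictly positive.

**Assumptions.** A household $h$ is *regular* if it satisfies the following assumptions of [5], for all $x\in X$.

- (i) $X_h$ is closed, convex and bounded below.
- (ii) $P_h$ is lower semicontinuous.
- (iii) (*Openness like assumption*) The segment $[z,y)$ meets $P_h(x)$ whenever $y\in P_h(x)$ and $z\in X_h\setminus\{y\}$.
- (iv) $P_h(x)$ is convex.
- (v) $x_h\notin P_h(x)$.
- (vi) $P_h(x)\ne\varnothing$.
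- (vii\*) $P_h(x)$ has an interior point in $\mathbb R^C$.
- (vii) $e_h$ is an interior point of $X_h$.

Given (iv), this form of (vii\*) is equivalent to the original one. A household with a strictly positive endowment and a continuous, quasiconcave, nonsatiated utility function on $\mathbb R^C_+$ is regular. In every economy below, (i) holds for all households, so $\{x\in X:\zeta(x)=0\}$ is compact.

**Theorem 2** ([5], Proposition 53; see also [7]) *An economy of regular households has an equilibrium.*

We also need a standard consequence of the assumptions.

**Proposition 3** *Let $h$ be regular and let $(x^{(n)},p^{(n)})\to(x,p)$ in $X\times\mathbb R^C$, with $p\ne0$. If $x_h^{(n)}$ is maximal at $p^{(n)}$ for all $n$, then $x_h$ is maximal at $p$.*

**Proof.** Clearly $x_h\in\beta_h(p)$. Suppose $y\in P_h(x)\cap\beta_h(p)$. By (vii), some $z\in X_h\setminus\{y\}$ costs strictly less than $e_h$. By (iii), so does some $y'\in P_h(x)$. By (ii), $y'$ is a limit of points of $P_h(x^{(n)})$. These lie in $\beta_h(p^{(n)})$ for large $n$, a contradiction. ■

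**Definition 4** *A type is a pair $\omega=(P,e)$ with $P:\mathbb R^C_+\rightrightarrows\mathbb R^C_+$ and $e\in\mathbb R^C_{++}$. Household $h$ has type $\omega$ if $X_h=\mathbb R^C_+$, $e_h=e$ and $P_h(x)=P(x_h)$. A set $\mathcal D$ of types is admissible if an equilibrium exists in every economy in which each household is regular or has a type in $\mathcal D$.*

A type may occur any number of times in an economy. Theorem 2 says that the empty set is admissible.

### 2.2 Definition of the types $\omega_A$ and their properties

Let $\mathbb N=\{1,2,\dots\}$, and let the distance to the empty set be $+\infty$. For $A\subseteq\mathbb N$ put
$$F_A=\bigcup_{n\in A}[n,n+1],\qquad g_A(r)=1+\min\Big\{1,\ \operatorname{dist}\Big(\frac1{1-r},F_A\Big)\Big\}\quad\text{for } \tfrac12\le r<1,$$
and $g_A(1)=1$. The endowment will always be $e=(1,3,1,\dots,1)$, with budget set $\beta(p)$. For $x\in\mathbb R^C_+$ put
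$$t(x)=x^1-1,\qquad s(x)=x^2-3+\sum_{c\ge3}\psi(x^c-1),\qquad\text{where }\psi(y)=\min\{2y,y/2\}.$$
For $\kappa\in[\frac12,1]$, $r\in\mathbb R$ and $t\ge-1$, write $\rho=\max\{\frac12,\min\{r,\kappa\}\}$ and define
$$\varphi_{A,\kappa}(r,t)=-r-\rho\,(t-1)^++3(1-t)^++\tfrac14(t-2)^++\tfrac18(1-\rho)^2\,|t-g_A(\rho)|.\tag{1}$$
The sets $\{s=\varphi_{A,\kappa}(r,t)\}$ will be indifference surfaces. The case of interest is $\kappa=1$; smaller values provide approximations.

**Proposition 5** *For each $x\in\mathbb R^C_+$ there is a unique $r$ with $s(x)=\varphi_{A,\kappa}(r,t(x))$. The function $u_{A,\kappa}(x):=-r$ is continuous, quasiconcave and strictly increasing. As $\kappa\to1$, it converges to $u_A:=u_{A,1}$ uniformly on bounded sets.*

**Proof.** Write $\varphi=\varphi_{A,\kappa}$. This function is continuous. It is convex in $t$, with slopes at most $-\frac12+\frac14+\frac1{32}<0$.

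On $[\frac12,1)$, the function $g_A$ is locally Lipschitz, with $|g_A'(\rho)|\le(1-\rho)^{-2}$ almost everywhere. Also $|t-g_A(\rho)|\le3+(t-1)^+$. Hence the last term of (1) is Lipschitz in $\rho\in[\frac12,1]$ with constant $\frac12+\frac18(t-1)^+$. Since $\rho$ is a nondecreasing $1$-Lipschitz function of $r$,
$$\varphi(r,t)-\varphi(r',t)\ge\tfrac12(r'-r)\qquad\text{for } r<r'.\tag{2}$$
Thus $u_{A,\kappa}$ is well defined, and
$$u_{A,\kappa}(x)\ge-r\iff s(x)-\varphi(r,t(x))\ge0,\tag{3}$$
and likewise with strict inequalities. The function of $x$ on the right is continuous, concave and strictly increasing, which gives the three properties.

Finally, $\varphi_{A,\kappa}\to\varphi_{A,1}$ uniformly for $r\in\mathbb R$ and $t$ bounded. The convergence of $u_{A,\kappa}$ then follows from (2). ■

Call $p\gg0$ *moderate* if $p^c/p^2\in[\frac12,2]$ for every $c$, and write $q=p^1/p^2$.

**Proposition 6** *Let $g_A(\kappa)=1$ and let $p$ be moderate. A bundle $x\in\beta(p)$ maximizes $u_{A,\kappa}$ on $\beta(p)$ if and only if $s(x)=-q\,t(x)$ and*

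1. *$t(x)=g_A(q)$, when $q<\kappa$;*
2. *$t(x)=1$, when $q\ge\kappa$ and $(q,\kappa)\ne(1,1)$;*
3. *$t(x)\in[1,2]$, when $q=\kappa=1$.*

**Proof.** Since $\psi(y)\le\pi y$ for every $\pi\in[\frac12,2]$, we have $s(x)\le-q\,t(x)$ on $\beta(p)$. With $\rho=\min\{q,\kappa\}$,
$$\varphi_{A,\kappa}(q,t)+qt=(q-\rho)(t-1)^++(3-q)(1-t)^++\tfrac14(t-2)^++\tfrac18(1-\rho)^2|t-g_A(\rho)|.$$
The right side is nonnegative, and it vanishes exactly at the listed values of $t$. By (3), $u_{A,\kappa}\le-q$ on $\beta(p)$, with equality exactly under the stated conditions. For each listed $t$, the bundle $e+(t,-qt,0,\dots,0)$ is nonnegative and satisfies them. ■

In particular, the maximizers of $u_A$ at the prices $(1,\dots,1)$ form the segment
$$Z=\{e+(t,-t,0,\dots,0):1\le t\le2\}.$$
Let $k$ be its endpoint with $t=1$, and put $B=Z\setminus\{k\}$ and $U=\{u_A\ge-1\}$. We now break ties against the points of $B$.

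**Definition 7** *Let $v_A=u_A+1$ on $U\setminus B$ and $v_A=u_A$ elsewhere. Put $P_A(x)=\{y:v_A(y)>v_A(x)\}$ and $\omega_A=(P_A,e)$.*

**Proposition 8**

1. *The function $v_A$ is strictly increasing. The type $\omega_A$ satisfies all the Assumptions except (iii), which fails exactly at the points $x\in B$.*
2. *For $p\gg0$, the maximal bundles of $\omega_A$ are the maximizers of $u_A$ on $\beta(p)$ which are not in $B$. A maximizer can lie in $B$ only if $p^1=p^2$.*
3. *At $p=(q,1,\dots,1)$ with $q\in[\frac12,2]$, the only maximal bundle is $e+(t,-qt,0,\dots,0)$, where $t=g_A(q)$ if $q<1$ and $t=1$ if $q\ge1$.*

**Proof.** 1. From the definition,
$$P_A(x)=\{u_A>u_A(x)\}\ \text{ if }x\notin B,\qquad P_A(x)=U\setminus B\ \text{ if }x\in B.\tag{4}$$
In both cases, $P_A(x)$ lies between $\{u_A>u_A(x)\}$ and its closure. This gives strict monotonicity, (ii), (vi) and (vii\*). Assumptions (i), (v) and (vii) are clear.

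By Proposition 6 and its proof, the convex set $U$ lies in the half-space $\sum_c(x^c-e^c)\ge0$ and meets its boundary exactly in $Z$. Since $Z\setminus B=\{k\}$, the set $U\setminus B$ is convex, so (iv) holds.

For $x\notin B$, the set $P_A(x)$ is open in $\mathbb R^C_+$, so (iii) holds at $x$. For $x\in B$, we have $k\in P_A(x)$, while $[x,k)\subseteq B$ misses $P_A(x)$.

2. By (4), every maximal bundle maximizes $u_A$, and the converse holds outside $B$. A maximizer in $B$ exhausts the budget, which forces $p^1=p^2$. Then $k$ is affordable, so that maximizer is not maximal.

3. Apply part 2 and Proposition 6, noting that $\psi(y)=y$ only for $y=0$. ■

### 2.3 Existence and nonexistence of equilibrium

**Theorem 9** *Let $C\ge2$ and let $\mathcal A$ be a family of subsets of $\mathbb N$. The set $\{\omega_A:A\in\mathcal A\}$ is admissible if and only if $F_{A_1}\cap\dots\cap F_{A_m}$ is unbounded for all $m\ge1$ and all $A_1,\dots,A_m\in\mathcal A$.*

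*If that intersection is bounded, there is an economy without equilibrium consisting of $\omega_{A_1},\dots,\omega_{A_m}$ and one regular household with a concave, piecewise linear, strictly increasing utility function of its own bundle.*

**Proof.** *Sufficiency.* Let households $i=1,\dots,m$ have types $\omega_{A_i}$, and let the others be regular. By Theorem 2 we may assume $m\ge1$.

Step 1. Approximation.
Choose $\kappa_n\in[\frac12,1)$ with $\kappa_n\to1$ and $1/(1-\kappa_n)\in\bigcap_iF_{A_i}$. Then $g_{A_i}(\kappa_n)=1$ for all $i$. Give household $i$ the utility function $u_{A_i,\kappa_n}$. The resulting economy consists of regular households, so it has an equilibrium $(x^{(n)},p^{(n)})$, with $p^{(n)}\gg0$ and $\|p^{(n)}\|=1$. Along a subsequence, these equilibria converge to some $(x,p)$ with $\zeta(x)=0$.

By Proposition 3, the bundles of the originally regular households are maximal at $p$. Moreover, $x_i$ maximizes $u_{A_i}$ on $\beta(p)$ for $i\le m$. Indeed, since $\langle p,e\rangle>0$, a better bundle in $\beta(p)$ could be scaled down to a better bundle costing strictly less than $e$. By Proposition 5, this would contradict the optimality of $x_i^{(n)}$ for large $n$. In particular $p\gg0$.

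Step 2. Either the limit or one of the approximations is an equilibrium.
If no $x_i$ with $i\le m$ lies in $B$, then $(x,p)$ is an equilibrium by Proposition 8.2.

Suppose instead that $x_i\in B$. Then $p^1=p^2$, $x_i\gg0$ and $t(x_i)>1$. Let $q_n$ be the ratio of the first two coordinates of $p^{(n)}$. Fix $n$ so large that $q_n\in[\frac12,2]$, $x_i^{(n)}\gg0$ and $t(x_i^{(n)})>1$.

The vector $p^{(n)}$ is moderate. If a good $c\ge3$ cost more than twice as much as good 2, household $i$ could raise $s$ by exchanging a little of good $c$ for good 2. If it cost less than half as much, the opposite exchange would raise $s$.

Since $t(x_i^{(n)})>1$, Proposition 6.2 now gives $q_n<\kappa_n$. By Proposition 6.1, for *every* $j\le m$, the functions $u_{A_j,\kappa_n}$ and $u_{A_j}$ have the same maximizers on $\beta(p^{(n)})$. As $q_n\ne1$, these maximizers are maximal for $\omega_{A_j}$. Hence $(x^{(n)},p^{(n)})$ is an equilibrium of the original economy.

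*Necessity.* Let $\bigcap_{i\le m}F_{A_i}$ be bounded. Every large integer lies outside some $F_{A_i}$, and therefore at distance at least $1$ from it. So every large real number is at distance at least $\frac12$ from some $F_{A_i}$. Thus there is $\delta\in(0,\frac12]$ with
$$\sum_{i=1}^mg_{A_i}(q)\ge m+\tfrac12\qquad\text{for }q\in[1-\delta,1).\tag{5}$$
Let $K=m(C+2)$, the sum of all coordinates of the $m$ endowments, and let $M=3K+1$. Add a partner with consumption set $\mathbb R^C_+$, endowment $(M,\dots,M)$ and utility function
$$y\mapsto\sum_cy^c-\delta\,\big|M-y^1-m-\tfrac14\big|.$$

Suppose there is an equilibrium, and normalize the largest price to $1$. The first $m$ households have total wealth at most $K$, so the partner consumes some of the most expensive good. Its marginal utilities lie in $[\frac12,\frac32]$, so every price is at least $\frac13$. The first $m$ households therefore consume at most $3K$ of each good, and the partner's bundle $y$ is strictly positive.

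Its first order conditions show that $p$ is proportional to $(q,1,\dots,1)$ with $|q-1|\le\delta$, and that
$$M-y^1>m+\tfrac14\ \Rightarrow\ q=1+\delta,\qquad M-y^1<m+\tfrac14\ \Rightarrow\ q=1-\delta.$$
If $q<1$, then market clearing, Proposition 8.3 and (5) give $M-y^1\ge m+\frac12$, so $q=1+\delta$. If $q\ge1$, they give $M-y^1=m$, so $q=1-\delta$. Both cases are contradictory. ■

**Corollary 10** *Let $C\ge2$, and let $\mathcal T$ be any set of types containing all the $\omega_A$.*

1. *For each $m\ge2$, there are $m$ types in $\mathcal T$ which form an inadmissible set, although any $m-1$ of them form an admissible set. In particular, $\mathcal T$ has no largest admissible subset.*
2. *$\mathcal T$ has at least $2^{2^{\aleph_0}}$ maximal admissible subsets, and the union of any two of them is inadmissible.*

**Proof.** If $A_1,\dots,A_m$ consist of integers of one and the same parity, then $\bigcap_iF_{A_i}=F_{\cap_iA_i}$. This set is unbounded exactly when $\bigcap_iA_i$ is infinite.

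1. Partition the even numbers into $m$ infinite sets, and let $A_i$ be the union of all but the $i$-th.

2. Each free ultrafilter $\mathcal U$ on the even numbers gives an admissible set $\{\omega_A:A\in\mathcal U\}$. Admissibility depends only on finite subsets, so Zorn's lemma extends this set to a maximal admissible subset of $\mathcal T$. Distinct ultrafilters contain disjoint sets, and hence give distinct extensions. The count follows from Proposition 23.1, and the last assertion from maximality. ■

## 3 Maximal admissible sets in economies with two goods

Corollary 10 leaves room for some other maximal admissible set with a simple description. We now exclude this for $C=2$, within a wide class of types. Prices are written $(q,1)$ with $q>0$.

For a type $\omega=(P,e)$ and $\theta\in[0,1]$, let
$$\xi_\omega(q,\theta)=(qe^1+e^2)\,(\theta/q,\ 1-\theta)$$
be the bundle on the budget line at which good 1 has expenditure share $\theta$. The *demand* $d_\omega(q)$ is the set of $\theta$ for which this bundle is maximal at $(q,1)$.

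**Definition 11** *A type $\omega$ is convex if every $d_\omega(q)$ is an interval, possibly empty. It is closed if the graph of $d_\omega$ is closed in $(0,\infty)\times[0,1]$. The set of types which are convex or closed is denoted by $\mathcal K$.*

A complete and transitive preference with convex strict upper contour sets gives a convex type, however discontinuous it is. So $\omega_A\in\mathcal K$. Regular types are closed by Proposition 3.

**Theorem 12** *Let $C=2$ and let $\mathcal D\subseteq\mathcal K$ be admissible. For $N$ equal to one of the two sets of even and of odd numbers, one of the following holds.*

1. *There are disjoint $A,A'\subseteq N$ such that $\mathcal D\cup\{\omega_A\}$ and $\mathcal D\cup\{\omega_{A'}\}$ are admissible, while their union is not.*
2. *The family $\{A\subseteq N:\mathcal D\cup\{\omega_A\}\text{ is admissible}\}$ is a free ultrafilter on $N$.*

We identify subsets of $\mathbb N$ with points of $\{0,1\}^{\mathbb N}$. We write ZF+DC for Zermelo–Fraenkel set theory with the axiom of dependent choice.

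**Corollary 13** *Let $C=2$.*

1. *If $\mathcal D\subseteq\mathcal K$ is admissible and $\{A:\omega_A\in\mathcal D\}$ is Borel, analytic or coanalytic, then $\mathcal D\cup\{\omega_A\}$ is admissible for some $\omega_A\notin\mathcal D$.*
2. *Let $\mathcal T\subseteq\mathcal K$ contain all the $\omega_A$. In ZF+DC, the existence of a maximal admissible subset of $\mathcal T$ implies the existence of a free ultrafilter on $\mathbb N$. Hence, if ZF is consistent, ZF+DC does not prove that any such $\mathcal T$ has a maximal admissible subset.*

The proofs rest on the next two subsections. For a finite list $L=(\omega_1,\dots,\omega_m)$ of types, possibly empty, and an interval $I\subseteq(0,\infty)$, define the *joint demand graph*
$$\Gamma_L(I)=\{(q,\theta)\in I\times[0,1]^m:\theta_i\in d_{\omega_i}(q)\text{ for all }i\}.$$
We write $\Gamma_L(q)$ for the fibre $\Gamma_L(\{q\})$.

### 3.1 Admissibility and connectedness of joint demand

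**Proposition 14** *Let $L$ be a list of types from an admissible set, and let $0<a<b$. Then $\Gamma_L([a,b])$ is not the union of two disjoint, relatively closed, possibly empty sets $\Gamma^+\supseteq\Gamma_L(a)$ and $\Gamma^-\supseteq\Gamma_L(b)$.*

**Proof.** Suppose it is. Add $\Gamma_L((0,a])$ to $\Gamma^+$ and $\Gamma_L([b,\infty))$ to $\Gamma^-$. This splits $\Gamma_L((0,\infty))$ into two relatively closed sets. The continuous function
$$f=\min\{1,\operatorname{dist}(\cdot,\Gamma^-)\}-\min\{1,\operatorname{dist}(\cdot,\Gamma^+)\}$$
on $\mathbb R^{1+m}$ is positive on $\Gamma^+$ and negative on $\Gamma^-$, and $|f|\le1$.

Let households $1,\dots,m$ have the types in $L$. We add two regular households with consumption set $\mathbb R^2_+$. Household $m+1$ has endowment $(1,1)$, and its utility is the product of the two quantities. It demands $(q+1)/2$ units of good 2, so its bundle reveals the price. For an allocation $x$, put
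$$\tilde q(x)=\max\{0,\,2x_{m+1}^2-1\},\qquad\tilde\theta_i(x)=1-\frac{x_i^2}{\tilde q(x)e_i^1+e_i^2},$$
$$\mu(x)=\max\{a,\min\{\tilde q(x),b\}\}+\frac a2\,f\big(\tilde q(x),\tilde\theta(x)\big).$$
Let $K$ bound the total endowment of each good held by the first $m+1$ households. Household $m+2$ has endowment $(M,M)$, with $M>(1+b+1/a)K$, and preferences
$$P_{m+2}(x)=\{y\in\mathbb R^2_+:\langle(\mu(x),1),\,y-x_{m+2}\rangle>0\}.$$
It is regular, because $\mu$ is continuous and positive.

By admissibility there is an equilibrium, and its prices can be written $(q,1)$ with $q>0$. At that equilibrium, $\tilde q(x)=q$ and $(q,\tilde\theta(x))\in\Gamma^+\cup\Gamma^-$.

If this point is in $\Gamma^+$, then $q<b$ and $\mu(x)>q$. So household $m+2$ consumes none of good 2, while the others can afford at most $(1+b)K<M$ units of it.

If it is in $\Gamma^-$, then $q>a$ and $\mu(x)<q$. So household $m+2$ consumes none of good 1, while the others can afford at most $(1+1/a)K<M$ units of it.

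In both cases, markets do not clear. ■

**Corollary 15** *Let $L$ be a list of types from an admissible set.*

1. *If all types in $L$ are convex, then every fibre $\Gamma_L(q)$ is nonempty, and $\Gamma_L(I)$ is connected for every interval $I$.*
2. *If all types in $L$ are closed and $0<a<b$, then $\Gamma_L([a,b])$ contains a compact connected set meeting both $\Gamma_L(a)$ and $\Gamma_L(b)$.*

**Proof.** 1. An empty fibre over $q$ would split $\Gamma_L([q/2,2q])$, contrary to Proposition 14. Fibres are products of intervals, so a separation of $\Gamma_L(I)$ would put each fibre on one side. Choosing fibres over $a<b$ on different sides again contradicts Proposition 14.

2. The set $\Gamma_L([a,b])$ is compact. Apply Propositions 14 and 22. ■

### 3.2 The Variational Inequality problem

The next result goes in the opposite direction, from connectedness to existence.

**Proposition 16** *Let $L$ and $L'$ be lists of types, with $L$ beginning with some $\omega_A$. Assume that, whenever $0<a<1<b$,*

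- *$\Gamma_L([a,b])$ is connected and has nonempty fibres, and*
- *$\Gamma_{L'}([a,b])$ contains a compact connected set meeting both $\Gamma_{L'}(a)$ and $\Gamma_{L'}(b)$.*

*Then every economy consisting of the households listed in $L$ and $L'$, together with regular households, has an equilibrium.*

**Proof.** Suppose such an economy has no equilibrium. Let household 1 be the first in $L$.

Step 1. The price range.
The demand of household 1 for good 1 tends to infinity as $q\to0$, and its demand for good 2 tends to infinity as $q\to\infty$. Otherwise, Propositions 8.2 and 3 would give a maximizer of the strictly increasing function $u_A$ at prices $(0,1)$ or $(1,0)$.

All consumption sets are bounded below. So we can fix $a<1<b$ such that, for every $x\in X$,
$$x_1\text{ maximal at }(a,1)\Rightarrow\zeta^1(x)>0,\qquad x_1\text{ maximal at }(b,1)\Rightarrow\zeta^2(x)>0.\tag{6}$$

Step 2. Replacing the two graphs by paths.
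A triple $(q,\theta,\theta')$, with $q\in[a,b]$ and $\theta,\theta'$ vectors of shares, assigns the bundles $\xi$ to the households in $L$ and $L'$. Let $\Lambda$ be the set of triples whose assignment can be completed to an allocation $x$ such that $\zeta(x)=0$ and the bundle of each remaining household is maximal at $(q,1)$. By Proposition 3, $\Lambda$ is compact. As there is no equilibrium, no point of $\Lambda$ has both $(q,\theta)\in\Gamma_L([a,b])$ and $(q,\theta')\in\Gamma_{L'}([a,b])$.

Let $S\subseteq\Gamma_{L'}([a,b])$ be the given compact connected set. The set
$$\{(q,\theta):(q,\theta,\theta')\in\Lambda\text{ for some }\theta'\text{ with }(q,\theta')\in S\}$$
is compact and misses the connected set $\Gamma_L([a,b])$. Components of a relatively open subset of a box are path connected. Hence some path $\gamma(\sigma)=(q(\sigma),\theta(\sigma))$, $\sigma\in[0,1]$, in the box of pairs $(q,\theta)$ avoids this compact set and joins a point of $\Gamma_L(a)$ to a point of $\Gamma_L(b)$.

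By the choice of $\gamma$, the compact set
$$\{(q,\theta'):(q,\theta,\theta')\in\Lambda\text{ for some }\theta\text{ with }(q,\theta)\in\gamma([0,1])\}$$
misses $S$. In the same way, it is avoided by a path $(q'(\sigma'),\theta'(\sigma'))$ with $q'(0)=a$ and $q'(1)=b$. Therefore
$$q(\sigma)=q'(\sigma')\ \Rightarrow\ (q(\sigma),\theta(\sigma),\theta'(\sigma'))\notin\Lambda.\tag{7}$$

Step 3. The variational inequality.
The unknowns are $\sigma,\sigma'\in[0,1]$ and the bundles $x_h$ of the remaining, regular, households. Complete these bundles to an allocation $x$ by means of the triple $(q(\sigma),\theta(\sigma),\theta'(\sigma'))$. With $G_h$ as in Proposition 20, take the constraint set and the operator
$$[0,1]^2\times\big(\times_h\beta_h(q(\sigma),1)\big),\qquad\{-\zeta^1(x)\}\times\{q'(\sigma')-q(\sigma)\}\times\big(\times_hG_h(x)\big).$$
For $q\in[a,b]$, the budget sets are nonempty, compact, convex and uniformly bounded. By (vii), they depend continuously on $q$. After intersecting each $X_h$ with a large closed ball, Proposition 21 gives a solution.

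By Proposition 20, each regular household's bundle is maximal and exhausts its budget. Hence $q(\sigma)\zeta^1(x)+\zeta^2(x)=0$.

The inequality for $\sigma$ gives $\zeta^1(x)\le0$ if $\sigma=0$, and $\zeta^1(x)\ge0$ if $\sigma=1$. Both cases contradict (6). So $0<\sigma<1$, and then $\zeta(x)=0$.

The inequality for $\sigma'$ gives $q'(\sigma')=q(\sigma)$. This holds also at the endpoints, because $q'(0)\le q(\sigma)\le q'(1)$. Thus the triple belongs to $\Lambda$, contradicting (7). ■

### 3.3 Existence of extensions

Fix an admissible set $\mathcal D\subseteq\mathcal K$.

**Definition 17** *A set $A\subseteq\mathbb N$ is recurrent if, for every finite list $L$ of convex types in $\mathcal D$, some sequence $(q_n,\theta^{(n)})\in\Gamma_L((0,1))$ with $1/(1-q_n)\in F_A$ converges to a point of $\Gamma_L(1)$.*

**Proposition 18**

1. *$\mathbb N$ is recurrent.*
2. *If $A\cup A'$ is recurrent, then so is $A$ or $A'$.*
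3. *If $A$ is recurrent, then $\mathcal D\cup\{\omega_A\}$ is admissible.*

**Proof.** 1. By Corollary 15.1, $\Gamma_L(1)$ is a nonempty, proper, closed subset of the connected set $\Gamma_L((0,1])$. So it is not relatively open, which gives the required sequence.

2. Suppose the definition fails for $A$ with one list and for $A'$ with another. Take the sequence provided for $A\cup A'$ and the concatenated list. Since $F_{A\cup A'}=F_A\cup F_{A'}$, it has a subsequence with $1/(1-q_n)$ always in $F_A$ or always in $F_{A'}$. Dropping the coordinates of the other list gives a contradiction.

3. Consider an economy whose households are regular or have types in $\mathcal D\cup\{\omega_A\}$. We may assume that $\omega_A$ occurs. Among the other nonregular households, let $L_0$ list those of convex type and $L'$ the rest, whose types are closed. Let $L$ consist of the copies of $\omega_A$ followed by $L_0$. The fibres of $\Gamma_L$ are nonempty and connected. By Corollary 15.2 and Proposition 16, it is enough to show that $\Gamma_L([a,b])$ is connected for $0<a<1<b$.

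A partition of $\Gamma_L([a,b])$ into two relatively closed sets is induced by a partition of $[a,b]$ into two classes of prices. Let $I$ be $[a,1)$ or $(1,b]$. On $I$, the demand of $\omega_A$ is that of $u_A$, which has nonempty values and a closed graph. So any sequence converging in $\Gamma_{L_0}(I)$ has a subsequence which lifts to a sequence converging in $\Gamma_L(I)$. It follows that the two classes also partition $\Gamma_{L_0}(I)$ into relatively closed sets. By Corollary 15.1, $I$ lies in a single class.

Now take the sequence given by the recurrence of $A$ for the list $L_0$. Along it, $g_A(q_n)=1$ for large $n$. By Proposition 8.3, the bundle demanded by $\omega_A$ converges to $k$, which is its demand at $q=1$. Thus points of $\Gamma_L([a,1))$ converge to a point of $\Gamma_L(1)$, and $[a,1)$ lies in the class of $1$.

Similarly, the connectedness of $\Gamma_{L_0}([1,b])$ gives a sequence in it with $q_n>1$ converging to a point of $\Gamma_{L_0}(1)$. Again the bundle demanded by $\omega_A$ converges to $k$, so $(1,b]$ lies in the class of $1$. The other class is therefore empty. ■

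**Proof of Theorem 12.** By Proposition 18, the even numbers or the odd numbers form a recurrent set $N$. Let $\mathcal U$ be the family in statement 2. By the same proposition, every finite partition of $N$ has a cell in $\mathcal U$. By Theorem 9, $\mathcal U$ contains no finite set.

If $\mathcal U$ has two disjoint members, Theorem 9 gives statement 1.

Otherwise, $\mathcal U$ contains exactly one of $A$ and $N\setminus A$ for each $A\subseteq N$. It is closed under supersets, since the complement of a superset of $A$ misses $A$. If $A,A'\in\mathcal U$, then among the cells $A\cap A'$, $A\setminus A'$ and $N\setminus A$ only the first can belong to $\mathcal U$, so it does. Hence $\mathcal U$ is a free ultrafilter. ■

**Proof of Corollary 13.** Suppose that no $\omega_A\notin\mathcal D$ can be added to $\mathcal D$. Statement 1 of Theorem 12 is then impossible, because both types would already belong to $\mathcal D$. So $\{A\subseteq N:\omega_A\in\mathcal D\}$ is a free ultrafilter. Part 1 follows from Proposition 23.2.

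The proof of Theorem 12 uses only choices of sequences, separation and Kakutani's theorem in Euclidean spaces, and elementary facts on compact metric spaces. It is therefore valid in ZF+DC. Part 2 follows from Proposition 23.3. ■

**Remark 19** *If $\mathcal D$ is admissible and all its types are closed, then every infinite $A$ is recurrent, by compactness of $\Gamma_L([\frac12,1])$. So any single $\omega_A$ with $A$ infinite can be added to $\mathcal D$.*

## 4 Comparison with the available results

### 4.1 Variational Inequality literature

The normal cone approach to preferences without a utility function is developed in [5], [14], [4] and [19]. Proposition 20 below is essentially the argument of [5].

If $A$ is infinite with infinite complement, then $\{\omega_A\}$ is admissible, but this type cannot be treated directly by that approach, whatever operator is chosen. Suppose that an upper semicontinuous operator with nonempty compact convex values had the property that all solutions of its variational inequality on each $\beta(p)$ are maximal for $\omega_A$. For $p\gg0$, those solutions would form a nonempty valued selection of demand with a closed graph. But along $p=(q,1,\dots,1)$, near $q=1$, demand is single valued, bounded and discontinuous. This is why the variational inequality in Proposition 16 is posed along paths near the demand graph.

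### 4.2 Economic literature

The theorems of Gale and Mas-Colell [6] and Gourdel [7], as stated in [5], assume (ii), (iii) and (vii), or stronger conditions. By the proof of Proposition 3, demand then has a closed graph.

Among the most general results for discontinuous preferences are those of He and Yannelis [9] and Podczeck and Yannelis [16], which are based on the continuous inclusion property. When imposed on a household, that property implies that the existence of a better affordable bundle persists under small changes of prices and allocation. Again, demand has a closed graph.

So none of these household conditions covers $\omega_A$ when $A$ is infinite with infinite complement. We do not claim that Theorem 9 contains those theorems, which also relax other assumptions. For two goods, however, Remark 19 strictly enlarges every admissible set of closed types.

Maximal domains for the existence of equilibrium have been studied for indivisible goods; see [8], [2] and [1]. Incompatible domains occur there as well, but there are maximal domains with explicit descriptions, such as substitutes. We know of no earlier result which shows, for divisible goods and convex preferences, that there is no largest domain, or which derives an ultrafilter from a maximal one.

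Our results have the following limits. The endowment is part of a type, and we do not address conditions on preferences that must work for every interior endowment. Nor do we address conditions on the economy as a whole. Theorem 12 uses, through Proposition 14, the interdependent preferences allowed in [5]. We do not know whether the nonexistence of explicit maximal sets extends to $C\ge3$ or to types outside $\mathcal K$.

### 4.3 Literature on real functions

The oscillating demand is modelled on the classical function $\sin(1/x)$, whose graph is connected once a value in $[-1,1]$ is assigned at $0$. The idea of obtaining fixed points from continuous objects in every neighbourhood of a graph is due to Stallings [18]. It is well known that connectedness of graphs is not preserved by sums; see [10]. Korczak-Kubiak and Pawlak [13] study rings of functions defined through continuity along prescribed sequences. The contribution here is to realize such behaviour by convex monotone orderings, and to prove the alternative of Theorem 12 for every admissible subset of $\mathcal K$.

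## 5 Appendix

For a regular household $h$, let $G_h(x)$ be the convex hull of the unit vectors $\nu$ such that $\langle\nu,y-x_h\rangle\le0$ for all $y\in P_h(x)$.

**Proposition 20** (compare [5], Propositions 31 and 36) *The map $G_h$ is upper semicontinuous with nonempty compact convex values. Suppose $x_h\in\beta_h(p)$, $\nu\in G_h(x)$ and $\langle\nu,y-x_h\rangle\ge0$ for all $y\in\beta_h(p)$. Then $x_h$ is maximal at $p$ and $\langle p,x_h-e_h\rangle=0$.*

**Proof.** The unit vectors in the definition exist by separation, and by (ii) they form a map with a closed graph. Compactness of the sphere and Carathéodory's theorem give the first assertion.

Let $y_0$ be an interior point of $P_h(x)$. Then $\langle\nu,y_0-x_h\rangle<0$, because this holds for each of the unit vectors. In particular $\nu\ne0$. If the budget constraint were slack, points of $(x_h,y_0]$ close to $x_h$ would lie in $\beta_h(p)$ and violate the hypothesis.

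Suppose $y\in P_h(x)\cap\beta_h(p)$, so that $\langle\nu,y-x_h\rangle=0$. By (vii), $\beta_h(p)$ has interior points, so it contains some $z$ with $\langle\nu,z-x_h\rangle>0$. Then $\langle\nu,\cdot-x_h\rangle$ is positive on $[z,y)$. That segment therefore misses $P_h(x)$, contrary to (iii). ■

**Proposition 21** ([20]; Theorem 78 in [5]) *Let $W\subseteq\mathbb R^l$ be nonempty, compact and convex. Let $Q:W\rightrightarrows W$ be continuous and $\Phi:W\rightrightarrows\mathbb R^l$ upper semicontinuous, both with nonempty compact convex values. Then there are $w\in Q(w)$ and $\nu\in\Phi(w)$ with $\langle\nu,w'-w\rangle\ge0$ for all $w'\in Q(w)$.*

This is Kakutani's theorem applied to $(w,\nu)\mapsto\{\operatorname{proj}_{Q(w)}(w-\nu)\}\times\Phi(w)$.

**Proposition 22** ([15], Theorem 5.2) *Let $E_0,E_1$ be closed subsets of a compact metric space. If no connected subset meets both, then the space is the union of two disjoint closed sets containing $E_0$ and $E_1$ respectively.*

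A *free ultrafilter* on a countably infinite set $N$ is a family of infinite subsets which is closed under supersets and finite intersections, and which contains one of $A$ and $N\setminus A$ for every $A\subseteq N$.

**Proposition 23**

1. (Pospíšil; see [11]) *With the axiom of choice, there are $2^{2^{\aleph_0}}$ free ultrafilters on $N$.*
2. (See [12]) *A free ultrafilter does not have the Baire property in $\{0,1\}^N$. In particular, it is not Borel, analytic or coanalytic.*
3. (Shelah [17]) *If ZF is consistent, then so is ZF+DC together with the statement that every set of reals has the Baire property. In that theory there is no free ultrafilter on $N$.*
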